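# A 5/3 Lower Bound for Min-Max Multiway Cut in Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that MIN-MAX MULTIWAY CUT on planar graphs is NP-hard to approximate within any constant factor below $5/3$. This constant is exact for planar instances with integer capacities and bounded optimum. For every fixed $B\ge16$, it is NP-hard to distinguish optimum at most $B$ from optimum at least $5B/3-10$. Yet if the optimum is at most $B$, a solution of value at most $5B/3$ can be found in polynomial time, with an exponent that depends on $B$.

For graphs of bounded treewidth, we improve the $(2+\epsilon)$-approximation of Svitkina and Tardos to an approximation scheme whose running time has exponent $O(\epsilon^{-1}\log\epsilon^{-1})$. Under the Exponential Time Hypothesis, this exponent cannot be reduced to $o(1/\epsilon)$, even on trees.

## 1 Introduction

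An instance of MIN-MAX MULTIWAY CUT consists of an undirected graph $G=(V,E)$ on $n$ nodes, capacities $c(e)\ge0$, and a set $X\subseteq V$ of $k$ terminals. We write $\delta(S)$ for the total capacity of the edges leaving $S$, and call it the capacity of $S$. A *multiway cut* divides $V$ into $k$ parts with one terminal each. The parts need not be connected. The *value* of the cut is the largest capacity of a part, and OPT is the smallest possible value.

Svitkina and Tardos [16] introduced the problem as a model for placing data on servers so that no server carries too much traffic. They obtained ratios $O(\log^3n)$ for general graphs, $O(\log^2n)$ for graphs excluding a fixed minor, and $2+\epsilon$ for bounded treewidth. They also proved strong NP-hardness on trees. Bansal et al. [2] improved the first two ratios to $O(\sqrt{\log n\log k})$ and $O(1)$. We know of no improvement to the third, although the variant with connected parts has a fully polynomial approximation scheme for bounded treewidth [11]. Kim et al. [10] showed that the problem is fixed-parameter tractable in $k$ and OPT together.

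The known evidence against good approximations concerns general graphs. It rests on the difficulty of balanced partitioning [2] or on the Small-Set Expansion Hypothesis [5]. To our knowledge, a polynomial-time approximation scheme (PTAS) had not been ruled out for any class with an excluded minor. The traditional multiway cut problem [6], which minimizes the sum of the capacities, does have a PTAS on planar graphs [3].

**Our results.** In Section 2 we show that no constant ratio below $5/3$ is possible on planar graphs unless P = NP. The hard instances have unit capacities and constant optimum. In particular, the parameter $k$ cannot be dropped from the result of [10].

We then show that $5/3$ is the right constant for such instances. For every fixed $B$, we give a polynomial-time algorithm that achieves value $5B/3$ on planar graphs with integer capacities and $\mathrm{OPT}\le B$. This matches the lower bound up to an additive 10. We do not prove a $5/3$-approximation when the optimum is unbounded.

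In Section 3 we give a PTAS for bounded treewidth and arbitrary capacities. Under the Exponential Time Hypothesis (ETH), the exponent of its running time is optimal up to a factor $O(\log\epsilon^{-1})$, already on trees. Together, the two sections give a dichotomy: on every minor-closed class of graphs, either the problem has a PTAS or it is NP-hard to approximate within any constant below $5/3$.

Three ideas come from [16]: blocking terminals with edges of large capacity, uncrossing overlapping sets, and separating the cutting of the graph from the packing of the pieces. Other borrowed tools are credited where they are used.

## 2 Min-Max Multiway Cut in Planar Graphs

### 2.1 Hardness of Approximation

**Theorem 1.** *For every fixed integer $s\ge3$, it is NP-hard to distinguish planar unit-capacity instances with $\mathrm{OPT}\le3s+4$ from those with $\mathrm{OPT}\ge5s$.*

Large values of $s$ rule out every constant ratio below $5/3$. For $B\ge16$, the choice $s=\lfloor(B-4)/3\rfloor$ gives the gap between $B$ and $5B/3-10$.

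*Proof.* We reduce from VERTEX COVER in connected cubic planar graphs, which is NP-hard [12]. Let $H$ be such a graph with $N\ge6$ vertices, and let $\kappa\le N$ be the desired size of the cover. The instance has three kinds of components.

- *The main component* has a node $p_e$ for each edge $e$ of $H$. For each vertex $u$ of $H$, it has a terminal $x_u$ and an $s\times s$ grid. The four *ports* of this grid are $x_u$ and the three nodes $p_e$ with $e\ni u$. Each port is joined to the $s$ nodes of its own side of the grid, following the embedding of $H$. All these edges have capacity 1.
- There are $N-\kappa$ *filler* nodes. Each is joined by unit edges to $2s$ new terminals, and each of those is joined to one more new terminal by an edge of capacity $3s+1$.
- There are $Ns^2$ isolated edges of capacity $3s$, with a terminal at each end.

The graph is planar. Grid nodes have capacity 4, and $\delta(x_u)=s$. We call the fillers and the nodes $p_e$ *jobs*. Each job has capacity $2s$.

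Suppose $H$ has a vertex cover $C$ of size $\kappa$, and assign each edge to an endpoint in $C$. For $u\in C$, give $x_u$ its grid and the nodes $p_e$ of the edges assigned to $u$. Each of the three edges at $u$ contributes $s$ to this part, whether or not it is assigned to $u$. So the part has capacity $3s$. For $u\notin C$, give $x_u$ one filler, which again yields $3s$. Give each remaining grid node to a different terminal of an isolated edge, which yields $3s+4$. All other terminals stay alone, with capacity at most $3s+2$.

For the converse, we first show that a grid behaves like a single node. If a set contains $a$ of the four ports of a grid, it cuts at least $s\min(a,4-a)$ edges incident to that grid. This follows from three families of edge-disjoint paths. The rows or the columns give $s$ paths from any port to the opposite one. The rows and columns together give $2s$ paths from two adjacent ports to the other two. Finally, row $i$ and column $i$ can be split at their common node into a north-west path and a south-east path. This gives $2s$ paths from two opposite ports to the other two.

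Now let $S$ be a part of a multiway cut of value less than $5s$. Let $J$ be the set of vertices of $H$ whose grids have at least three ports in $S$, and put $b(J)=|J|+\delta_H(J)$. Then $b(\emptyset)=0$ and $b(\{u\})=4$. Moreover, $b(J)\ge6$ whenever $|J|\ge2$, because for $|J|=2,3,4,5$ we have $\delta_H(J)\ge4,3,2,1$, respectively.

Let $r$ count the nodes $p_e\in S$ for which $e$ has no endpoint in $J$. By the grid bound, a grid in $J$ costs at least $s$ for each of its ports outside $S$. Any other grid costs at least $s$ for each of its ports in $S$. Hence the main component contributes at least
$$s\,\bigl(b(J)+2r+\gamma\bigr)\tag{1}$$
to $\delta(S)$. Here $\gamma=-1$ if the terminal of $S$ is some $x_u$ with $u\in J$, $\gamma=1$ if it is some $x_u$ with $u\notin J$, and $\gamma=0$ otherwise.

Suppose first that the terminal of $S$ lies outside the main component. Then an edge between terminals contributes at least $3s$ to $\delta(S)$. A node $p_e\in S$ would add at least $2s$, by (1). A filler would add $2s$, unless it is adjacent to the terminal, in which case it would add $2s-1$ to $3s+1$. So $S$ contains no job.

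Suppose next that the terminal is $x_u$, and that $S$ contains $r'$ fillers. Then $b(J)+2(r+r')+\gamma<5$. So either $J=\emptyset$ and $S$ has at most one job, or $J=\{u\}$ and every job in $S$ is a node $p_e$ with $e\ni u$.

It follows that the fillers occupy $N-\kappa$ different terminals $x_u$, which receive no other job. For each of the remaining $\kappa$ terminals $x_u$, the edges $e$ with $p_e$ in its part share a vertex. These vertices form a cover of size at most $\kappa$.

To obtain unit capacities, replace each edge of capacity $c$ between terminals by $c$ paths of length two. This does not change OPT. □

### 2.2 Algorithm for Bounded Optimum

**Theorem 2.** *For every fixed integer $B\ge1$, there is a polynomial-time algorithm that, given a planar instance with integer capacities, either finds a multiway cut of value at most $5B/3$ or correctly reports that $\mathrm{OPT}>B$.*

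We assume that $\mathrm{OPT}\le B$, and report the opposite if any step fails. For the rest of Section 2, *bounded* means bounded by a function of $B$. We delete all edges of capacity zero, and then set aside the components without terminals, which can join any part at no cost.

The cut function is submodular, and it satisfies
$$\delta(S\setminus T)+\delta(T\setminus S)\le\delta(S)+\delta(T).$$
So the intersection of two sets can be removed from one of them without raising its capacity. Repeating this step makes any family disjoint, preserves its union, and raises no capacity. We call this *uncrossing*.

For each terminal $x$ in turn, find a connected set $I$ of minimum capacity whose only terminal is $x$, and contract it into $x$ (compare [6]). This preserves planarity and does not change OPT. Indeed, by the two inequalities and the minimality of $I$, moving $I$ into the part of $x$ raises the capacity of no part. Afterwards, $\delta(S)\ge\delta(x)$ for every set $S$ whose only terminal is $x$.

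**Definition 1.** *A terminal $x$ is* light *if $\delta(x)\le B/3$, and* heavy *otherwise. The number of light terminals is $\ell$. A* grain *is a set with no terminal and capacity at most $2B/3$. A* piece *is a nonempty connected set with at most one terminal and capacity at most $B$. A piece is* large *if it has no terminal and capacity above $2B/3$, or if it has a light terminal and capacity above $B/3$.*

Every piece is a component left by deleting at most $B$ edges, so all pieces can be listed in polynomial time.

A set with at most one terminal and capacity at most $B$ has at most one large component. It has none if its terminal is heavy. The components of the parts of an optimal solution therefore show that

$(*)$ *$V$ has a partition into pieces of total capacity at most $kB$, at most $\ell$ of which are large.*

Such a partition would be enough, since each large piece can be placed with its own light terminal and the grains can be added greedily. We search for it with Baker's layering method [1]. A small error in the total capacity is harmless, but the bound $\ell$ must be met exactly. We therefore compute two overlapping partial solutions, chosen so that the gains along their seam pay for the losses. Figure 1 gives an outline, in terms defined in the next two subsections.

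> 1. Partition $V$ into cells, and arrange the cells in layers.
> 2. For each offset of the layers, use a linear program to search for an outer plan $L$ and an inner plan $R$ that satisfy (2).
> 3. Combine the large pieces of $L$ and $R$ into at most $\ell$ groups.
> 4. Uncross, and place each group with a different light terminal.
> 5. Add the grains one at a time, each to a part of least capacity.

**Fig. 1.** Algorithm for planar instances with bounded optimum

### 2.3 Cells and Plans

Let $D=B(B+1)$.

**Lemma 1.** *Let $\mathcal P$ be the family of all pieces, or the family of all nonempty connected grains. In polynomial time we can partition $\bigcup\mathcal P$ into members of $\mathcal P$, called* cells*, so that every member of $\mathcal P$ meets at most $D$ cells.*

*Proof.* Uncross $\mathcal P$ and split the resulting sets into components. This gives a partition into members of $\mathcal P$.

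Suppose some $A\in\mathcal P$ meets more than $D$ cells. At most $B$ of these are not contained in $A$, since each such cell contains an edge leaving $A$. Delete the cells contained in $A$, uncross $A$ with the other cells that it meets, and split into components. The uncrossing leaves at most $B+1$ sets. Each has capacity at most $B$ and lies in one component of $G$, so it has at most $B$ components. Thus the number of cells decreases, and we can repeat. □

Let $Q$ be the graph on the cells in which two cells are adjacent if an edge of $G$ joins them. It is planar and has maximum degree at most $B$. For each $A\in\mathcal P$, fix a cell that it meets and call that cell its *home*. All cells that meet $A$ lie within distance $D$ of its home.

Run breadth-first search in each component of $Q$. Given a period $p$ and an offset $a\in\{0,\dots,p-1\}$, let $d(P)$ be the distance from the depth of cell $P$ to the set $a+p\mathbb Z$. The values of $d$ on adjacent cells differ by at most 1.

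**Lemma 2.** *Let $p$ be bounded, and let $W$ be a set of cells whose depths miss some residue modulo $p$. Give each cell of $W$ a variable with a domain of polynomial size. Call a function* local *if it is a sum of polynomially many terms, each computable in polynomial time from the variables in a ball of $Q$ that has bounded radius and lies in $W$. Terms may be $+\infty$.*

*In polynomial time we can minimize a local function. We can also do so subject to a polynomially large upper bound on a second local function whose finite terms are nonnegative integers.*

*Proof.* Each component of $Q[W]$ spans fewer than $p$ layers, so $Q[W]$ has a tree decomposition of width $O(p)$ [1, 4]. Let $r$ be the largest radius of a term. Add to each bag all cells within distance $r$ of it in $Q[W]$. Since degrees are bounded, this is still a tree decomposition of bounded width, and every term now depends on a single bag. Apply dynamic programming, recording the variables of the bag and the partial sum of the second function. □

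Let $\sigma(U)$ be the least total capacity of a family of grains that covers $U$, or $\infty$ if there is no such family.

**Lemma 3.** *Given $U\subseteq V$, in polynomial time we can either determine that $\sigma(U)=\infty$ or cover $U$ by grains of total capacity at most $(1+\frac1{3B})\sigma(U)$.*

*Proof.* Use the cells of Lemma 1 for connected grains. We have $\sigma(U)<\infty$ exactly when these cells cover $U$, so assume that they do.

By uncrossing, some optimal cover consists of disjoint connected grains, each of capacity at least 1. Hence at most $D\sigma(U)$ cells meet $U$. A cell contains at most $B$ grains of this cover, since otherwise it would be a cheaper replacement for them. It meets at most $B$ others, since each of those contains an edge leaving the cell.

Take $p=3B^2D(2D+1)$, and choose an offset for which at most a $(2D+1)/p$ fraction of the cells meeting $U$ have $d\le D$. Put these cells into the cover, at a cost of at most $\sigma(U)/(3B)$.

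It remains to cover the nodes of $U$ in cells with $d>D$. Let each cell with $d\ge1$ choose at most $2B$ connected grains with that home. Lemma 2 finds the cheapest choice that covers these nodes, and the optimal cover shows that it costs at most $\sigma(U)$. □

From now on, cells and homes refer to the family of all pieces. By $(*)$, these cells partition $V$. Let $K=2B+2$.

**Definition 2.** *A* plan *is a family $F$ of pieces, possibly overlapping, in which at most $K$ pieces share a home and no two share a terminal. The* price *$\pi_F(P)$ of a cell $P$ is the total capacity of the grains that Lemma 3 uses to cover $P\setminus\bigcup F$, or $\infty$ if there is no cover.*

**Lemma 4.** *There is a plan $F^*$ with at most $\ell$ large pieces such that*
$$\sum_{A\in F^*}\delta(A)+\sum_P\pi_{F^*}(P)\le kB+k/3.$$

*Proof.* Among the partitions in $(*)$, choose one with the fewest large pieces. For any cell $P$, at most $B$ of its pieces meet $P$ without being contained in it.

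Suppose that $P$ contains at least $B+2$ large pieces. Delete all pieces contained in $P$, uncross $P$ with the other pieces that meet it, and split into components. Each of the at most $B+1$ uncrossed sets has at most one large component, so the number of large pieces drops. The total capacity also drops, because we removed at least $B+2$ and added at most $B$. This contradicts our choice.

Obtain $F^*$ from the partition by omitting every grain that lies inside a single cell. A cell then meets at most $B$ pieces of $F^*$ that are not contained in it. It contains at most $B+1$ large pieces, and at most one further piece, which holds a terminal. So $F^*$ is a plan. The omitted grains cover the sets $P\setminus\bigcup F^*$, and the bound follows from Lemma 3. □

### 2.4 Combining Two Plans

We use the following bounded constants:
$$\chi=(B+1)^{4D},\qquad\rho=2D\bigl((\chi K)^2+1\bigr),\qquad\Delta=K(B+1)^{2D},$$
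$$\theta=\frac1{3(1+B\Delta)},\qquad p=\frac{(B+1)(20\rho+1)}{\theta}.$$

Fix an offset for the period $p$.

- An *outer plan* has all its homes in cells with $d\ge2\rho$. It *serves* the cells with $d\ge3\rho$, and its cost must be at most $kB+k/3$.
- An *inner plan* has all its homes in cells with $d\le10\rho$. It serves the cells with $d\le9\rho$, and its cost must be at most $\theta k$.

In both cases, the *cost* is the total capacity of the pieces plus the prices of the served cells.

A piece is *inside* if its home has $d\le6\rho$, and *outside* otherwise. Let $\mathrm{in}(F)$ and $\mathrm{out}(F)$ count the large pieces of $F$ of each kind.

Two large pieces $A,A'$ are *linked* if $(A\cap A')\setminus X$ is not a grain. Linked pieces intersect, so their homes are within distance $2D$. For plans $F$ and $F'$, form a bipartite graph with the inside large pieces of $F$ on the left, the outside large pieces of $F'$ on the right, and an edge for each linked pair.

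We define a maximal matching $M(F,F')$ in this graph by a greedy rule that can be evaluated locally, as in [13]. Fix a coloring of the cells with $\chi$ colors in which distinct cells within distance $4D$ get different colors. Fix also an order on all pieces. Label a piece by the color of its home and by its rank among the pieces of its plan with that home. Label an edge by the pair of labels of its ends. Edges that share an end then have different labels. Scan the edges in order of label, and take each edge whose ends are both unmatched.

There are at most $(\chi K)^2$ edge labels, and the decision about an edge depends only on chains of adjacent edges with decreasing labels. It is therefore determined by the pieces whose homes are within distance $\rho$ of the home of its left end. Write $F|_P$ for the pieces of $F$ with homes within distance $\rho$ of $P$, and let $Z=\{P:5\rho\le d(P)\le6\rho\}$. The left end of every edge has its home in $Z$. So there are functions $g_P$, independent of the plans, such that
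$$|M(F,F')|=\sum_{P\in Z}g_P\bigl(F|_P,F'|_P\bigr).$$

**Lemma 5.** *In polynomial time we can find an offset, an outer plan $L$ and an inner plan $R$ such that*
$$\mathrm{out}(L)+\mathrm{in}(R)+|M(L,R)|-|M(R,L)|\le\ell.\tag{2}$$

*Proof.* Restrict $F^*$ to the homes with $d\ge2\rho$ to get $L^*$, and to the homes with $d\le10\rho$ to get $R^*$. Neither restriction changes the price of a served cell, so $L^*$ is an outer plan. For a random offset, a cell has $d\le10\rho$ with probability $(20\rho+1)/p$. Hence the expected cost of $R^*$ is at most $\theta k$, and $R^*$ is an inner plan for some offset. We try all offsets, so we may assume that we have this one.

For a plan $F$, let $u(F)$ be the 0-1 vector with a coordinate for each $P\in Z$ and each possible value of $F|_P$, indicating whether $F|_P$ takes that value. Its dimension is polynomial. We look for a distribution on outer plans and a distribution on inner plans with
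$$\mathbb E\,u(L)=\mathbb E\,u(R),\qquad\mathbb E\,\mathrm{out}(L)+\mathbb E\,\mathrm{in}(R)\le\ell.\tag{3}$$
The pair $L^*,R^*$ shows that such distributions exist.

By Lemma 2, we can optimize any linear function of $(u(L),\mathrm{out}(L))$ over outer plans, using $W=\{d\ge1\}$. The same holds for $(u(R),\mathrm{in}(R))$ over inner plans, using $W=\{d\le11\rho\}$. The variable of a cell is the set of chosen pieces with that home. Infinite terms prevent two pieces from sharing a terminal, and the cost is the second local function.

For rational polytopes, polynomial-time linear optimization gives polynomial-time separation. It also allows any point of the polytope to be written as a convex combination of polynomially many vertices [7, Chapter 6]. So the ellipsoid method finds points in the two convex hulls that satisfy (3), along with such combinations. We recover a plan for each vertex by applying Lemma 2 again, prescribing $u$ and minimizing the last coordinate. This gives distributions of polynomial support that satisfy (3).

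Draw $L$ and $R$ independently. For each $P\in Z$, the variables $L|_P$ and $R|_P$ are independent and identically distributed. Exchanging them does not change the expectation of $g_P$, and so
$$\mathbb E\,|M(L,R)|=\mathbb E\,|M(R,L)|.$$
Thus (2) holds in expectation. We find a pair that satisfies it by trying all pairs in the supports. □

*Proof (of Theorem 2).* Take $L$ and $R$ from Lemma 5. A piece that belongs to both is treated as two copies.

*Forming groups.* The union of each pair in $M(R,L)$ or $M(L,R)$ is a *group*. Each unmatched outside large piece of $L$, and each unmatched inside large piece of $R$, is a group by itself. All other large pieces are *discarded*. The number of groups equals the left side of (2), so it is at most $\ell$.

*Covering $V$.* Make a list of the groups, the pieces of $L$ and $R$ that are not large, and the grains that give the prices of the served cells.

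Suppose a node $v$ is not covered. Each plan that serves its cell must have $v$ in a discarded piece. Discarded pieces of $L$ are inside, so they meet only cells served by $R$. Discarded pieces of $R$ are outside, so they meet only cells served by $L$. Every cell is served by some plan, and hence $v\in A\cap A'$ for discarded pieces $A\in L$ and $A'\in R$.

Since $M(L,R)$ is maximal, $A$ and $A'$ are not linked. For every intersecting pair of this kind, add the grain $(A\cap A')\setminus X$ to the list. If the pair shares a terminal, that terminal is light, and we add it as a singleton. The list now covers $V$.

*Bounding the sets.* Whenever a heavy terminal lies in two listed pieces, replace them by their union. Each listed set is now of one of four types.

1. *The set containing a heavy terminal, or a group whose two pieces share a terminal.* Such a set has exactly one terminal $x$, which lies in no other listed set. If the set is a union $A\cup A'$, then $\delta(A\cap A')>B/3$. For heavy $x$ this follows from the contraction step. For light $x$ it follows from $\delta(A\cap A')\ge\delta((A\cap A')\setminus X)-\delta(x)$. By submodularity, the set has capacity at most $5B/3$.
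2. *Any other group.* It has at most two terminals, all light. If it is a union $A\cup A'$, then $\delta(A\cap A')>2B/3$. So its capacity is at most $4B/3$.
3. *A set outside the groups with one light terminal and capacity at most $B/3$.*
4. *A grain.*

Uncross the list. Sets keep their types, except that a set of type 3 that loses its terminal becomes a grain. If a group still has two terminals, remove one and make it a singleton of type 3. That group then has capacity at most $5B/3$.

Each of the $\ell$ light terminals now lies in its own group or its own set of type 3. There are at most $\ell$ groups, so each group without a terminal can be merged with a different set of type 3. The result has capacity at most $4B/3+B/3$. We have thus partitioned $V$ into grains and $k$ parts, each part having one terminal and capacity at most $5B/3$.

*Adding the grains.* Unions and uncrossing do not raise the total capacity. All increases can be charged to intersecting pairs of large pieces, one from each plan. A discarded pair adds at most $2B/3+B/3$, and removing a terminal from a matched pair adds at most $2B/3$.

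The plan $R$ has at most $\theta k$ large pieces, since each has capacity at least 1. Each of them meets at most $\Delta$ pieces of $L$. So the total capacity of the parts and the grains is at most
$$(kB+k/3)+\theta k+B\Delta\theta k=kB+2k/3<k(B+1).$$
Add the grains one at a time, each to a part of least capacity. Capacities are integers, so this part has capacity at most $B$ before the addition and at most $5B/3$ after it. □

## 3 Min-Max Multiway Cut on Trees and Bounded Treewidth Graphs

No constant gap like that of Theorem 1 is hard for bounded treewidth. Here the limit is on running time. We prove the lower bound first, and then give a scheme that nearly attains it.

### 3.1 Lower Bound on Trees

By the sparsification lemma [9] and the linear-size reduction of [15], ETH implies that for some $\eta>0$, ONE-IN-THREE 3SAT with $\mu$ clauses cannot be solved in time $O(2^{\eta\mu})$.

**Theorem 3.** *Assume ETH, and let $f$ be any function. On trees with positive integer capacities, no algorithm decides whether $\mathrm{OPT}\le B$ in time $f(B)\,n^{o(B)}$. Consequently, no approximation scheme for trees runs in time $f(\epsilon)\,n^{o(1/\epsilon)}$.*

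*Proof.* The second claim follows from the first by taking $\epsilon=1/(2B)$. For the first, take a formula with $\mu$ clauses and $\nu\le3\mu$ variables, and fix an integer $h$.

*Encoding the formula.* Split the clauses into $h$ lists of length at most $\lceil\mu/h\rceil$, and let $M=4^{\lceil\mu/h\rceil}$. For a variable $i$, a truth value $b$ and a list $j$, define a number $a_{ibj}\le M$ with one base-4 digit for each clause of the list. The digit counts the literals of that clause that become true when variable $i$ is set to $b$. Let $t_j$ have all these digits equal to 1.

No carries occur, so an assignment $(b_i)$ is a solution exactly when $\sum_i a_{ib_ij}=t_j$ for all $j\le h$. Put $a_{i,b,h+j}=M-a_{ibj}$ and $t_{h+j}=\nu M-t_j$. The condition becomes
$$\sum_i a_{ib_ij}\ge t_j\qquad(j=1,\dots,2h).\tag{4}$$

*The tree.* Let $C=4h+1$, $W=4C+4$ and $B=2W$. An *anchor* at a node $y$ is a path $y,z,z'$ with capacities $1$ and $B-1$, where $z$ and $z'$ are new terminals.

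- For each variable $i$, create a path of non-terminals with $4hM$ edges. Its alternate edges form two matchings, $E_{i0}$ and $E_{i1}$. For each $j\le2h$, give $a_{ibj}$ edges of $E_{ib}$ capacity $2j+1$, and give $M-a_{ibj}$ of them capacity $2j$. Add anchors until the two ends of the path have capacity $W-1$ and its other nodes have capacity $W$.
- For each $j\le2h$, create $t_j$ terminals of *rank* $2j+1$ and $\nu M-t_j$ terminals of rank $2j$. A terminal of rank $\tau$ gets $2\tau$ anchors.
- Create $\nu$ *end terminals*, each with $W+1$ anchors.

Every component has at least two anchors. Chain the components into a tree by unit edges between nodes $z'$, using each such node at most once.

*Correctness.* The path nodes are the only non-terminals. Sets of two or more path nodes have the following capacities.

- The two ends of an edge $e$ have capacity $2W-2c(e)$ or one less, which exceeds $W$.
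- Two nonadjacent nodes have capacity at least $2W-2$.
- Any $q\ge3$ nodes have capacity at least $q(W-1)-2C(q-1)>2W$.

These values determine which parts have capacity at most $B$. A terminal of an anchor must stay alone. An end terminal can take one end of a path and nothing more. A terminal of rank $\tau$ can take at most two nodes. Since $\tau\ge2$, it can take two exactly when they are the ends of an edge $e$ with $c(e)\ge\tau$.

There are $\nu(4hM+1)$ path nodes and $2h\nu M$ ranked terminals. So in a solution of value at most $B$, every ranked terminal takes an edge and every end terminal takes an end. Each path has an odd number of nodes, so it gives exactly one node to the end terminals. Its other nodes are then paired by one of its two matchings, say $E_{ib_i}$.

Thus $\mathrm{OPT}\le B$ exactly when, for some $(b_i)$, the edges of $\bigcup_iE_{ib_i}$ can be assigned bijectively to the ranked terminals with capacity at least rank. This is possible exactly when, for every $\tau$, there are at least as many edges of capacity at least $\tau$ as terminals of rank at least $\tau$. For even $\tau$ the two counts are equal. For $\tau=2j+1$ the condition is (4).

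The tree has $n=O(h^2\nu\,4^{\mu/h})$ nodes, and $B=32h+16$. For a sufficiently large constant $h$, an algorithm with running time $f(B)\,n^{o(B)}$ would decide the formula in time $O(2^{\eta\mu})$. □

### 3.2 Approximation Scheme

The algorithm of [16] loses a factor of 2 because its cutting stage optimizes only the total capacity. We let that stage also record the rounded sizes of the sets it creates. The packing can then be done as in the scheduling scheme of Hochbaum and Shmoys [8].

**Theorem 4.** *For $0<\epsilon\le1/2$, MIN-MAX MULTIWAY CUT on graphs of treewidth $w$ has a $(1+\epsilon)$-approximation whose running time is $(n/\epsilon)^{O(w+\epsilon^{-1}\log\epsilon^{-1})}$ times a polynomial in the input length.*

*Proof.* The case $\mathrm{OPT}=0$ is easy. By binary search and a rescaling of $\epsilon$, it suffices to find a solution of value at most $(1+3\epsilon)B$ whenever $\mathrm{OPT}\le B$. As in [16], scale the capacities so that $B=\lceil|E|/\epsilon\rceil$, and round them down to integers. This changes each cut by at most $\epsilon B$, so we need value $(1+2\epsilon)B$ in the rounded instance.

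Consider partitions of $V$ into *blocks*, each with at most one terminal and capacity at most $B$. The *size* of a block with a terminal is its capacity rounded down to a multiple of $\epsilon B$. A block without a terminal is *big* if its capacity exceeds $\epsilon B$. Its size is then its capacity rounded down to the form $\epsilon B(1+\epsilon)^j$.

The *profile* of a partition records the total capacity of all its blocks, and the numbers of terminal blocks and of big blocks of each size. It has $q=O(\epsilon^{-1}\log\epsilon^{-1})$ entries.

Run a dynamic program on a tree decomposition, which can be found in time $n^{O(w)}$. A state records:

- how the current bag is divided among blocks;
- for each of these blocks, its capacity so far and whether a terminal has been counted in it;
- the profile of the completed blocks.

Each edge and each terminal is counted at exactly one bag. A block is completed when its last node leaves the bag. Where two branches join, their divisions of the bag must agree, and the counts are added. States in which a block exceeds capacity $B$ or has two terminals are rejected. There are $(n/\epsilon)^{O(w+q)}$ states. We obtain a list of profiles, each with a partition that realizes it, and the list includes the profile of every partition into connected blocks.

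For each listed profile of total capacity at most $kB$, test whether the big blocks can be assigned to the terminal blocks so that the sizes at each terminal sum to at most $B$. This takes time $(n/\epsilon)^{O(q)}$: process the terminals in order, recording how many big blocks of each size remain. The components of the parts of an optimal solution give a profile that passes the test.

Take any profile that passes, together with its partition and its assignment. Define the load of a terminal as the sum of the true capacities of its blocks. Every load is at most $(1+\epsilon)B+\epsilon B$. Add the remaining blocks one at a time to a terminal of least load. That load is at most $B$, because the total is at most $kB$, and it grows by at most $\epsilon B$. The capacity of a part is at most its load, so the solution has value at most $(1+2\epsilon)B$. □

A minor-closed class either contains all planar graphs or has bounded treewidth [14]. Theorems 1 and 4 therefore give the following.

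**Theorem 5.** *Let $\mathcal G$ be a minor-closed class of graphs. If $\mathcal G$ omits some planar graph, then MIN-MAX MULTIWAY CUT has a PTAS on $\mathcal G$. Otherwise it is NP-hard to approximate on $\mathcal G$ within any constant factor below $5/3$.*
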